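# THE WAIST: LIMITS OF PARAMETER SHARING IN THE EXACT COMPUTATION OF A DEEP NETWORK AND ITS INVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unified multimodal models place understanding and generation in one stack of blocks, in the hope that both tasks can use the same stored knowledge. We determine how far this is possible in the following setting. Understanding is a reversible $L$-layer network with $P$ weights and a tanh, sigmoid or SiLU activation. Generation is its inverse. Both must be computed exactly for a non-null set of weights. The unified model may use arbitrary piecewise analytic blocks and any encoding of the weights, but every pass visits the blocks in the same order and carries $w$ real numbers between them. If each block has at most $b$ shared parameters and the tasks make $r$ passes in total, the least number of parameters is

$$\max\{P,\;2P-(r-1)b\}\;\pm\;O\big((P/L+w)\,r\log r\big).$$

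With one pass per task, the saving over two separate networks is at most the shared size of one middle block, plus $O(P/L+w)$. A decoupled-shared-decoupled design attains this. The main tool is a layer-order theorem, proved by differential algebra: every exact analytic evaluation of such a network reads the weights essentially in layer order, however they have been re-encoded. We also prove the lower bounds for bits and low success probability, with random oracles as activations.

## 1 INTRODUCTION

Understanding maps an observation to its description, and generation maps a description back to an observation. Since both directions rest on the same knowledge, it is natural to expect a unified model to store that knowledge once. Current designs either share the backbone throughout Zhou et al. (2025) or keep two parallel sets of weights Deng et al. (2025). Hourglass Anonymous (2026) asks what should be shared and where. It finds experimentally that a shared middle between private shallow and deep stages outperforms both shallow sharing and no sharing.

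In all these designs, the two tasks traverse the stack in the same direction. This suggests an obstruction. If understanding applies transformations $1,\dots,L$, its inverse undoes them in the order $L,\dots,1$. Early blocks then need the first transformations for one task and the last ones for the other. The two schedules meet only once, in the middle.

However, this picture assumes that the model evaluates the original transformations one at a time, and nothing obliges it to. It could store products of matrices, erasure codes, or nonlinear mixtures of all the weights, and decode them with operations unrelated to the original network. For linear networks such preprocessing removes depth altogether. A lower bound must exclude every such scheme.

We prove such a bound for exact computation with standard smooth activations. Our contributions are:

- **A layer-order theorem.** Every exact analytic evaluation has a progress index that rises from $0$ to $L$. The parameters read in any time window determine the layers crossed in that window, except for two layers and $w$ further degrees of freedom (Theorem 1).
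- **How much can be shared.** We find the minimum size of an exact unified model for a reversible network and its inverse, for any number $r$ of passes, up to $O((P/L+w)\,r\log r)$ (Theorem 2).
- **Where and what to share.** With one pass per task, only one middle block can give a saving beyond $O(P/L+w)$ (Theorem 3). For any tasks that apply the layers in different orders, verbatim weight tying is nearly as compact as any encoding, provided that blocks may be enlarged and the state and number of passes are small (Theorem 4).
- **A finite-precision counterpart.** With random-oracle activations and a subexponential number of queries, the lower bounds hold in bits as the width grows, even for models that are rarely correct (Theorem 5).

## 2 RELATED WORK

### 2.1 Unified and Reversible Models

Reversible networks Dinh et al. (2015); Gomez et al. (2017) compute their inverse by running their layers backward. Zheng et al. (2021) use this idea to translate in both directions with one set of weights. Our constructions are elementary rearrangements of it. The reversal curse Berglund et al. (2024) is a failure to *learn* the reverse of a relation, whereas our bounds concern what any choice of parameters can represent. Hsu & Xu (2026) bound the number of heads that one attention layer needs to serve several tasks. We are not aware of an earlier lower bound showing that a deep network and its inverse need nearly twice the parameters when traversed in a common direction.

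### 2.2 Lower Bounds and Differential Algebra

Pointer-chasing bounds show that data presented in the wrong order force many rounds Nisan & Wigderson (1993). Communication bounds for smooth real messages go back to Abelson (1980). In these results each party holds a prescribed part of the input. Here every block may hold a function of *all* the weights, so the product structure behind those arguments is absent. The closest result that permits preprocessing is the cell-probe bound of Golynski (2009) for a permutation and its inverse. It limits the number of probes, while we limit only their order and the state carried between them.

Identifiability theorems recover a tanh network from its function, among networks of the same kind Fefferman (1994). Filom et al. (2020) derive differential equations obeyed by smooth functions computed on a given graph. Theorem 1 instead constrains the order of computation for arbitrary analytic blocks and encodings.

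Several of our tools are classical. Lemma 1 is the usual argument behind the Kolchin–Ostrowski theorem Kolchin (1968). Our trace and degree comparisons follow proofs of Liouville's theorem on integration Rosenlicht (1972). The tree in Appendix B resembles the information-transfer tree of Pătraşcu & Demaine (2006). Appendix C uses presampling Unruh (2007); Coretti et al. (2018).

## 3 METHOD

### 3.1 Overall Setting

**Target Network.** Fix an activation

$$\sigma(y)=\alpha(y)\tanh\kappa(y)+\beta(y), \tag{1}$$

where $\alpha,\beta,\kappa$ are real polynomials, $\alpha\neq0$, and $\kappa$ is nonconstant. This covers tanh, sigmoid, SiLU and the tanh form of GELU. Let $\theta=(W_1,\dots,W_L)$ consist of $n\times n$ matrices, and put $p=n^2$ and $P=Lp$. For a fixed $\gamma\in\mathbb R$ and an input $x=(z_0,z_1)\in\mathbb R^{2n}$, define

$$y_\ell=W_\ell z_\ell,\qquad z_{\ell+1}=\sigma(y_\ell)+\gamma z_{\ell-1},\qquad F_\theta(x)=(z_{L+1},z_L). \tag{2}$$

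The case $\gamma=0$ is a multilayer perceptron. For $\gamma=-1$ the recursion is symmetric, so $F_\theta^{-1}=F_{(W_L,\dots,W_1)}$. In that case we call $F_\theta$ *understanding* and $F_\theta^{-1}$ *generation*.

**Runs.** A model stores parameters $m\in\mathbb R^N$. A *run* starts from $h_0=0$ and computes

$$h_t=\Phi_t(x,h_{t-1},m_{R_t})\in\mathbb R^w,\qquad t=1,\dots,T, \tag{3}$$

where $R_t$ is the set of parameters read at step $t$. The output is part of $h_T$, and $w\ge2n$. The state includes everything retained between steps, such as token representations and caches.

Each $\Phi_t$ is *piecewise analytic*: at every point it agrees with some member of a fixed countable family of real-analytic maps on open sets. This permits attention, normalization, ReLU, expert routing and rounding. The amount of computation in a step is unlimited.

**Unified Models.** The parameters are divided among blocks $1,\dots,D$. Block $c$ consists of a shared set $S_c$ and private sets $U_c$ and $G_c$. A *pass* visits the blocks in order, one step per block. Understanding makes $r_u\ge1$ passes and reads $S_c\cup U_c$ at block $c$. Generation makes $r_g\ge1$ passes and reads $S_c\cup G_c$. The maps $\Phi_t$ may differ between tasks and passes. We write $r=r_u+r_g$.

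The model *realizes* the tasks if, for a non-null set of $\theta$, some $m$ makes each task exactly correct on a non-null set of inputs. Non-null means having positive outer Lebesgue measure. Nothing is assumed about how $m$ is obtained from $\theta$.

A model is *analytic* if its maps $\Phi_t$ are analytic and an analytic encoding $m(\theta)$ makes it correct for all $\theta$ in an open ball $\Theta$ and all inputs in an open box for each task. Lemma 5 converts every realizing model into an analytic one with the same parameter sets, passes and state size.

### 3.2 The Layer-Order Theorem

Consider an analytic model. For a set $R$ of parameters, let $M_R$ be the span of the differentials $\mathrm dm_j$, $j\in R$. For a set $I$ of layers, let $V_I$ be the span of the differentials of their weights. Spans are taken over the field $K$ of quotients of analytic functions on $\Theta$, so their dimensions are generic Jacobian ranks. Put

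$$\Delta=2p+w.$$

We say that $R$, or $M_R$, *holds* $I$ if

$$\dim(M_R\cap V_I)\ge p|I|-\Delta. \tag{4}$$

Equivalently, near a generic $\theta$, fixing the parameters in $R$ leaves at most $\Delta$ degrees of freedom in the layers of $I$.

**Theorem 1: Layer Order.** *Let $\sigma$ be as in Eq. 1 and let $\gamma$ be arbitrary. For every analytic run that outputs $z_{L+1}$ exactly, there are integers*

$$0=i(0)\le i(1)\le\dots\le i(T)=L$$

*such that, for all $s<t$, the parameters read in steps $s+1,\dots,t$ hold the layers $i(s)+1,\dots,i(t)$.*

The loss $\Delta$ does not depend on the length of the window, the number of earlier passes, or the encoding. Some dependence on $w$ is necessary, since the state can carry $w-2n$ weights into a window.

The proof is in Appendix A. It measures progress by the activations that are algebraic over the input, the parameters, the states so far, and all their derivatives. It then differentiates along a direction in weight space that the window cannot detect.

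### 3.3 Sharing Recipes

Let $\gamma=-1$ and let $b$ be a multiple of $p$. Choose a central range of $\min\{L,(r-1)b/p\}$ consecutive layers. Divide it into consecutive groups $1,\dots,r-1$, possibly empty, of at most $b/p$ layers each. Store each group once, as a shared block, and arrange these blocks in the order

$$r_u,\;r_u-1,\;\dots,\;1,\;r_u+1,\;r_u+2,\;\dots,\;r-1.$$

Reading the groups in increasing order takes $r_u$ passes, and reading them in decreasing order takes $r_g$ passes.

Add a private first block and a private last block. The first stores the layers below the central range for understanding and those above it for generation. The last stores the opposite layers for each task. The state is the current pair of activations. This model is correct for all $\theta$ and $x$, and has

$$N=\max\{P,\;2P-(r-1)b\}. \tag{5}$$

For $r_u=r_g=1$ it is a decoupled-shared-decoupled network.

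## 4 RESULTS

Theorems 2–4 are proved in Appendix B, and Theorem 5 in Appendix C.

### 4.1 Overall Cost of Unification

**Theorem 2: Parameters and Passes.** *Let $\sigma$ be as in Eq. 1 and let $\gamma=-1$. Every unified model that realizes $F_\theta$ and $F_\theta^{-1}$ has $N\ge P-\Delta$, and has a set $\Gamma$ of at most $r-1$ blocks such that*

$$N\ \ge\ 2P-\sum_{c\in\Gamma}|S_c|-14\,\Delta\,r\log_2r. \tag{6}$$

*In particular, among models with $|S_c|\le b$ for all $c$, Eq. 5 is optimal up to $14\Delta r\log_2r$.*

Suppose that $b$ and $w$ are $O(p)$. With a bounded number of passes, a unified model needs $(2-O(1/L))P$ parameters, although the two tasks are determined by the same $P$ numbers. Saving a fixed fraction of $P$ requires $\Omega(L/\log L)$ passes, and $O(L)$ passes suffice when $b\ge p$. Since the theorem concerns the existence of parameters, no optimizer or gradient surgery rule can evade it.

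### 4.2 Analysis of Design Choices

**Effect of Sharing Placement.** Let $N_c$ count the parameters in block $c$. Define $N_{\le c}$, $N_{\ge c}$, $N_{<c}$ and $N_{>c}$ accordingly.

**Theorem 3: The Waist.** *In the setting of Theorem 2, let $r_u=r_g=1$. There is a block $c$ such that*

$$N\ge2P-|S_c|-6\Delta,\qquad N_{\le c}\ge P-2\Delta,\qquad N_{\ge c}\ge P-2\Delta. \tag{7}$$

*Consequently, if $N\le2P$, at most $N/2+2\Delta$ parameters lie strictly on either side of $c$.*

We call this block the *waist*. Table 1 lists the consequences.

Table 1: Size of an exact unified model with one pass per task. Here $b\le P$ is a multiple of $p$.

| Design | Number of parameters |
|---|---|
| No sharing | $2P$ suffice |
| Sharing only within an initial or final stretch of blocks having fewer than $P-2\Delta$ parameters | at least $2P-6\Delta$ |
| Sharing in any number of blocks, at most $b$ parameters in each | at least $2P-b-6\Delta$ |
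| One shared middle block of size $b$ | $2P-b$ suffice |
| Generation allowed to visit the blocks in reverse (outside our model) | $P$ suffice, in blocks of size $p$ |

**Effect of Sharing Depth.** The waist saves parameters because the tasks can use its contents in opposite orders. If a shared stage consists of several blocks that both tasks traverse in the same order, Theorem 3 applies to that finer division, and only one of those blocks counts. Thus the theorem singles out the position chosen in Hourglass. It also shows that, for this pair of tasks, lengthening a shared stage is no substitute for reversing it.

**Coding or Not.** The next result allows any number of tasks.

**Theorem 4: Verbatim Sharing.** *Let each task apply the layers of Eq. 2 in its own order. Suppose that a model with $N$ parameters, at most $B$ per block, realizes all the tasks using $r$ passes in total. For every integer $k\ge1$, they are also realized, with the same numbers of passes and state size $2n$, by a model that stores only unaltered copies of the matrices $W_\ell$. It has at most $N+kr\Delta$ parameters and at most $N/k+B+r\Delta$ per block.*

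If $B$ and $r\Delta$ are $o(N)$, a slowly growing $k$ gives total size $(1+o(1))N$ with blocks of size $o(N)$.

**Effect of Finite Precision.** Once rounding is allowed, one real number can store all the weights to any fixed accuracy. An inexact version for so broad a class of models must therefore count bits. We prove one with idealized activations. Over $\mathbb F_2^n$, let

$$y_\ell=W_\ell z_\ell,\qquad z_{\ell+1}=\rho_\ell(y_\ell)+z_{\ell-1}, \tag{8}$$

where the $W_\ell$ are uniform invertible matrices and the $\rho_\ell$ are uniform functions $\mathbb F_2^n\to\mathbb F_2^n$, all independent. The $N$ parameter bits are arbitrary functions of $(\theta,\rho)$, and the state has $w$ bits. The steps are arbitrary deterministic algorithms, fixed in advance, which query $\rho$ at most $Q$ times per run.

**Theorem 5: Bits.** *Fix $L,D,r$ and let $n\to\infty$, with $N\le2P$, $w=o(n^2)$ and $Q=2^{o(n)}$. Suppose that the model computes both the network of Eq. 8 and its inverse correctly with probability $\varepsilon=2^{-o(n)}$, over $\theta$, $\rho$ and independent uniform inputs. Then the lower bounds of Theorems 2 and 3 hold with $\Delta=(1+o(1))n^2$.*

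## 5 CONCLUSION

For the networks studied here, the order of the layers survives every analytic re-encoding of the weights. A network and its inverse can therefore save substantially on parameters only where their schedules cross. With one pass each, that place is the middle of the stack. Reversing the traversal for one task removes the obstruction.

Our results count parameters and do not address statistical transfer. They model generation as an exact inverse, which real multimodal tasks only approximate. The two-copy bound is informative when $\Delta r\log r$ is small compared with $P$. We leave open ReLU targets, quantitative approximation bounds for explicit activations, and whether the factor $\log r$ is necessary.

# APPENDIX

## A PROOF OF THE LAYER-ORDER THEOREM

**Definitions.** Let $X$ be the input box and $\Omega$ the field of quotients of real-analytic functions on $X\times\Theta$. Call a subfield $\mathcal F$ *closed* if it has three properties:

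- it contains $\mathbb R$ and all coordinates of $(x,\theta)$;
- it is preserved by all partial derivatives;
- it contains every element of $\Omega$ that is algebraic over it.

The smallest closed field containing given functions consists of the elements algebraic over the field generated by $\mathbb R$, the coordinates, those functions and all their derivatives. Indeed, differentiating a minimal polynomial shows that this set is preserved by derivatives.

A vector belongs to a field if all its entries do. The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. Put $d=\deg\kappa$ and

$$g_{\ell,a}=\tanh\kappa(y_{\ell,a}),\qquad e_{\ell,a}=\frac{1+g_{\ell,a}}{1-g_{\ell,a}}=\exp\big(2\kappa(y_{\ell,a})\big).$$

For a closed field $\mathcal F$, let $E_0=\mathcal F$ and $E_\ell=\mathcal F(g_1,\dots,g_\ell)$. By Eq. 2, $z_\ell$ and $y_\ell$ belong to $E_{\ell-1}$. Every vector field $\partial$ with coefficients in $\mathcal F$ satisfies

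$$\partial g_{\ell,a}=(1-g_{\ell,a}^2)\,\partial\kappa(y_{\ell,a}),\qquad \frac{\partial e_{\ell,a}}{e_{\ell,a}}=2\,\partial\kappa(y_{\ell,a}). \tag{9}$$

Hence $\partial$ preserves each $E_\ell$.

Every $y_{\ell,a}$ is nonconstant. To see this, note that the derivatives of $y_{\ell,a}$ and $z_{\ell+1,a}$ with respect to $W_{\ell,a1}$ are $z_{\ell,1}$ and $\sigma'(y_{\ell,a})z_{\ell,1}$. Both are nonzero by induction on $\ell$. In particular, $\alpha(y_{\ell,a})$ and $\kappa'(y_{\ell,a})$ are nonzero in $\Omega$.

**Lemma 1: Minimal Relations.** *Let $Y_1,\dots,Y_J$ be nonzero elements forming a minimal linearly dependent family over a subfield $E$. There is $f\in E\setminus\{0\}$ such that*

$$\frac{\partial Y_1}{Y_1}-\frac{\partial Y_2}{Y_2}=\frac{\partial f}{f}$$

*for every derivation $\partial$ that preserves $E$ and has $\partial Y_j/Y_j\in E$ for all $j$.*

*Proof.* Write the relation as $\sum_jZ_j=0$, with $Z_j=f_jY_j$ and $0\neq f_j\in E$. Put $\lambda_j=\partial Z_j/Z_j\in E$. Differentiating gives $\sum_j(\lambda_j-\lambda_1)Z_j=0$. This relation is shorter, so $\lambda_2=\lambda_1$. Take $f=f_2/f_1$. ∎

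**Lemma 2: A Relation Reveals the Input of a Layer.** *Let $\mathcal F$ be closed. If the entries of $g_\ell$ are algebraically dependent over $E_{\ell-1}$, then $z_\ell$ belongs to $\mathcal F$.*

*Proof.* The monomials in $e_{\ell,1},\dots,e_{\ell,n}$ are linearly dependent over $E_{\ell-1}$. Take two members of a minimal dependent family. Let $q\neq0$ be the difference of their exponent vectors, and choose $a$ with $q_a\ne0$.

Fix any $k$, and put $\zeta=z_{\ell,k}$ and $\partial=\partial/\partial W_{\ell,ak}$. Lemma 1 and Eq. 9 give a nonzero $f\in E_{\ell-1}$ with $\partial f/f=2q_a\kappa'(y_{\ell,a})\zeta$. Since $\partial y_{\ell,a}=\zeta$ and $\partial\zeta=0$,

$$\partial^{\,d-1}(\partial f/f)=\lambda\zeta^d\qquad\text{for a real }\lambda\ne0. \tag{10}$$

Suppose that $\zeta\notin\mathcal F$. Then $\zeta$ is transcendental over $\mathcal F$. Extend it to a transcendence basis of $E_{\ell-1}$ over $\mathcal F$ using entries of $g_1,\dots,g_{\ell-1}$. Let $E'$ be the field generated over $\mathcal F$ by this basis. The derivation $\partial$ preserves $\mathcal F$ and kills every basis element. It therefore preserves $E'$ and does not raise degrees in $\zeta$.

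The extension $E_{\ell-1}/E'$ has some finite degree $\nu$. Its trace commutes with $\partial$ and sends $\partial f/f$ to $\partial\tilde f/\tilde f$, where $\tilde f\in E'$ is the norm of $f$. Taking the trace of Eq. 10 gives

$$\partial^{\,d-1}(\partial\tilde f/\tilde f)=\nu\lambda\zeta^d.$$

The left side has degree at most $0$ in $\zeta$, and the right side has degree $d\ge1$. This contradiction shows that $z_{\ell,k}\in\mathcal F$ for every $k$. ∎

**Lemma 3: Progress Index.** *For closed $\mathcal F$, let $i=i(\mathcal F)$ be the largest index in $\{0,\dots,L\}$ such that $z_{i+1}$ belongs to $\mathcal F$. Then $g_1,\dots,g_i$ belong to $\mathcal F$. For $i+2\le\ell\le L$, the entries of $g_\ell$ are algebraically independent over $E_{\ell-1}$.*

*Proof.* The second claim is the contrapositive of Lemma 2. For the first, use the entrywise identity

$$g_\ell=\big(z_{\ell+1}-\gamma z_{\ell-1}-\beta(y_\ell)\big)/\alpha(y_\ell). \tag{11}$$

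If $z_{\ell+1}$ belongs to $\mathcal F$, then $g_\ell$ belongs to $E_{\ell-1}$, so $z_\ell$ belongs to $\mathcal F$ by Lemma 2. Descending from $\ell=i$ shows that $z_0,\dots,z_{i+1}$ all belong to $\mathcal F$. Now apply Eq. 11 again. ∎

**Lemma 4: Progress Requires the Weights.** *Let $\mathcal F$ be closed, let $\partial$ be a vector field with coefficients in $\mathcal F$, and let $C=\{f\in\Omega:\partial f=0\}$. If $\ell\ge i(\mathcal F)+3$ and the entries of $g_\ell$ are algebraic over $\mathcal F(C)$, then $\partial W_\ell=0$.*

*Proof.* Fix $a,k$, and write $E=E_{\ell-1}$, $y=y_{\ell,a}$ and $e=e_{\ell,a}$. The element $e$ is algebraic over $E(C)$. After clearing denominators, it satisfies a nonzero polynomial whose coefficients are $E$-linear combinations of finitely many elements $c_j\in C$. We may take the $c_j$ to be linearly independent over $E$.

The family $(c_je^{\,s})_{j,s}$ is thus linearly dependent over $E$, while its members with any fixed exponent $s$ are independent. A minimal dependent subfamily must contain two different exponents. By Eq. 9, the logarithmic derivative of $c_je^{\,s}$ is $2s\,\partial\kappa(y)\in E$. Lemma 1 gives

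$$q\,\partial\kappa(y)=\partial f/f\qquad\text{for an integer }q\neq0\text{ and some }f\in E\setminus\{0\}. \tag{12}$$

We compare degrees in $\tau=g_{\ell-1,k}$. Let $E'$ be generated over $E_{\ell-2}$ by the other entries of $g_{\ell-1}$. Then $E=E'(\tau)$, and $\tau$ is transcendental over $E'$ by Lemma 3. By Eqs. 2 and 9, $\partial$ preserves $E'$, and

$$\partial\tau=(1-\tau^2)\mu,\qquad y=W_{\ell,ak}\,\alpha(y_{\ell-1,k})\,\tau+v,$$

where $\mu=\partial\kappa(y_{\ell-1,k})$ and $v$ lie in $E'$. So $y$ has degree $1$ in $\tau$, and $\kappa(y)$ has degree $d$.

Suppose that $\mu\ne0$. Then $\partial$ raises the degree of every nonconstant polynomial in $E'[\tau]$ by exactly one. The left side of Eq. 12 has degree $d+1\ge2$, and the right side has degree at most $1$. This is impossible.

Hence $\mu=0$, which gives $\partial\tau=0$ and $\partial y_{\ell-1,k}=0$. Now $\partial$ does not raise degrees, so the right side of Eq. 12 has degree at most $0$. The left side equals

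$$q\,\kappa'(y)\,\big[(\partial W_{\ell,ak})\,\alpha(y_{\ell-1,k})\,\tau+\partial v\big].$$

It has degree $d\ge1$ unless $\partial W_{\ell,ak}=0$. ∎

**Proof of Theorem 1.** Let $\mathcal F_t$ be the smallest closed field containing $m$ and $h_0,\dots,h_t$. Put $i(t)=i(\mathcal F_t)$. This sequence is nondecreasing, and $i(T)=L$.

If $i(0)\ge1$, then $e_{1,1}\in\mathcal F_0$ by Lemma 3, so $e_{1,1}$ is algebraic over $K(x)$. Fixing a generic $\theta$ would make the exponential of a nonconstant polynomial an algebraic function of $x$. This is false, so $i(0)=0$.

Fix $s<t$ and let $R=R_{s+1}\cup\dots\cup R_t$. Consider any vector field $\partial=\sum_j u_j\,\partial/\partial\theta_j$, with all $u_j\in\mathcal F_s$, such that

$$\partial m_R=0,\qquad\partial h_s=0. \tag{13}$$

Let $C$ be its field of constants. Since $\partial x=0$, Eq. 3 shows inductively that $\partial$ kills $h_{s+1},\dots,h_t$. It therefore kills all the arguments of $\Phi_{s+1},\dots,\Phi_t$. So every partial derivative of these maps, evaluated along the run, lies in $C$.

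By the chain rule, each partial derivative of $h_{s+1},\dots,h_t$ is a polynomial in these elements of $C$ and in derivatives of $x$, $m$ and $h_s$. It thus lies in $\mathcal F_s(C)$. Hence $\mathcal F_t$ is algebraic over $\mathcal F_s(C)$. Lemmas 3 and 4 now give $\partial W_\ell=0$ for every $\ell$ in $I=\{i(s)+3,\dots,i(t)\}$.

Eq. 13 is a linear system for $u$ with coefficients in $\mathcal F_s$, and we have shown that all its solutions vanish on the layers in $I$. By duality, over $\mathcal F_s$, the space $V_I$ lies in the sum of $M_R$ and the span of the $w$ differentials $\mathrm d_\theta h_s$. Matrix ranks do not depend on the ambient field, so over $K$ as well,

$$\dim(M_R+V_I)\le\dim M_R+w,\qquad\text{that is,}\qquad\dim(M_R\cap V_I)\ge p|I|-w.$$

Including the at most two omitted layers gives Eq. 4. ∎

## B PROOFS OF THE SHARING BOUNDS

**Lemma 5: Reduction to Analytic Models.** *If a model realizes finitely many tasks of the form in Eq. 2, then so does an analytic model with the same parameter sets, passes and state size.*

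*Proof.* Fix a realizable $\theta$, a corresponding $m$, and a task. There are countably many sequences of analytic branches of the maps $\Phi_t$. One of them gives the correct output on a non-null set of inputs. Its composite is analytic on an open set of pairs $(x,m)$. Some rational open box $X\times Y$ inside that open set has $m\in Y$ and contains a non-null set of those inputs in $X$. By analyticity, the composite with parameters $m$ is correct on all of $X$.

There are countably many choices of branches and boxes for all the tasks together. One choice serves a non-null set of $\theta$. For this choice, let $Z$ be the set of $(\theta,m)$, with $m$ in all the boxes $Y$, for which every composite is correct on its input box.

The set $Z$ is the common zero set of a family of analytic functions, and hence is a countable union of analytic submanifolds. Its projection to $\theta$ is non-null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. A local analytic section gives $m(\theta)$. ∎

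**Counting Rules.** From now on the model is analytic. We use three facts about holding.

- **(H1)** A space that holds $I$ also holds every subset of $I$.
- **(H2)** If $M$ holds each of $k$ disjoint sets with union $I$, then $\dim M\ge p|I|-k\Delta$.
- **(H3)** If $M$ and $M'$ both hold each of those sets, then $\dim(M\cap M')\ge p|I|-2k\Delta$.

These follow because $M\cap V_I$ has codimension at most $\Delta$ in $V_I$ whenever $M$ holds $I$, and because the spaces $V_I$ for disjoint sets form a direct sum.

**Proof of Theorem 2.** Apply Theorem 1 to both tasks, counting layers in reverse for generation. For each task, assign every layer to the step at which the progress index first reaches it. Let $\phi(\ell)$ and $\psi(\ell)$ be the blocks assigned to layer $\ell$ by understanding and generation. Theorem 1 has the following consequence.

$(\ast)$ For any task, pass and interval $J$ of blocks, the parameters that the task reads in $J$ hold the layers assigned to $J$ in that pass.

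Write $M_J$ for the span of the differentials of all parameters in $J$. Applying Theorem 1 to a whole run gives $N\ge\dim M_{[1,D]}\ge P-\Delta$.

*Crossings.* As $\ell$ increases, its understanding pass is nondecreasing and its generation pass is nonincreasing. The layers therefore split into at most $r-1$ *segments* on which both passes are constant. On a segment, $\phi$ is nondecreasing and $\psi$ is nonincreasing.

For each layer of a segment, consider the interval of blocks with endpoints $\phi(\ell)$ and $\psi(\ell)$. By monotonicity, none of these intervals lies strictly to the left of another. They thus meet pairwise, and so have a common block. Choose one such *crossing block* for each segment, and let $\Gamma$ be the set of chosen blocks.

*A tree of cuts.* The crossing blocks and the gaps around them form at most $2r-1$ intervals. Build a balanced binary tree on these intervals, then split each gap into single blocks by arbitrary binary cuts. Every node is an interval of blocks. Every crossing block is a leaf of depth at most $H=\lceil\log_2(2r-1)\rceil$.

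Let $J',J''$ denote the children of an internal node $J$. The dimension formula for sums telescopes to

$$\sum_c\dim M_{\{c\}}=\dim M_{[1,D]}+\sum_{J\text{ internal}}\dim(M_{J'}\cap M_{J''}).$$

Let $M_c^u$ and $M_c^g$ be the spans for the parameters that the two tasks read in block $c$. Every block has $N_c\ge\dim M_{\{c\}}$. For $c\in\Gamma$ we use instead

$$N_c+|S_c|\ge\dim M_c^u+\dim M_c^g=\dim M_{\{c\}}+\dim(M_c^u\cap M_c^g).$$

Summing over blocks gives

$$N+\sum_{c\in\Gamma}|S_c|\ \ge\ P-\Delta+\sum_{J\text{ internal}}\dim(M_{J'}\cap M_{J''})+\sum_{c\in\Gamma}\dim(M_c^u\cap M_c^g). \tag{14}$$

*The second copy.* Classify each layer by its segment, the lowest common ancestor of $\phi(\ell)$ and $\psi(\ell)$, and the sign of $\phi(\ell)-\psi(\ell)$. That ancestor contains the crossing block of the segment. It is either that leaf or one of its at most $H$ proper ancestors. There are thus at most $(r-1)(2H+1)$ classes.

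By $(\ast)$ and (H1), a class attached to an internal node $J$ is held by both $M_{J'}$ and $M_{J''}$. A class attached to a leaf $c\in\Gamma$ is held by both $M_c^u$ and $M_c^g$. The classes partition the layers. By (H3), the two sums on the right of Eq. 14 total at least

$$P-2(r-1)(2H+1)\Delta.$$

Finally, $H\le\log_2r+2$ and $r\ge2$ imply $1+2(r-1)(2H+1)\le14r\log_2r$. This proves Eq. 6. ∎

**Proof of Theorem 3.** Let $i(c)$ and $j(c)$ be the progress indices of understanding and generation after block $c$. Let $c$ be the first block with $i(c)+j(c)\ge L$. Put $a^-=i(c-1)+j(c-1)<L$ and $a^+=i(c)+j(c)\ge L$.

The blocks before $c$ hold the first $i(c-1)$ layers and the last $j(c-1)$ layers, and these two sets are disjoint. The blocks after $c$ hold the last $L-i(c)$ layers and the first $L-j(c)$ layers, which are also disjoint. In block $c$, each task reads parameters that hold the layers it crosses there. By (H2),

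$$N_{<c}\ge pa^--2\Delta,\qquad N_{>c}\ge p(2L-a^+)-2\Delta,\qquad N_c+|S_c|\ge p(a^+-a^-)-2\Delta.$$

Their sum is the first inequality of Eq. 7.

Blocks $1,\dots,c$ hold the first $i(c)$ layers and the last $j(c)$ layers, and these sets cover all layers. Blocks $c,\dots,D$ hold the last $L-i(c-1)$ layers and the first $L-j(c-1)$ layers, which also cover all layers. Rules (H1) and (H2) give the other two inequalities. If $N\le2P$, then $N_{<c}$ and $N_{>c}$ are each at most $N-P+2\Delta\le N/2+2\Delta$. ∎

**Proof of Theorem 4.** Greedily group the blocks into at most $k$ intervals, each with at most $N/k+B$ parameters. For each task, assign the layers to steps as in the proof of Theorem 2. Let $I_J$ be the set of layers assigned to the interval $J$ by any task in any pass.

By $(\ast)$, $I_J$ is a union of at most $r$ sets held by $M_J$. By (H1) and (H2), $p|I_J|\le\dim M_J+r\Delta$. Replace $J$ by one block that stores the matrices in $I_J$. In each pass, let each task apply the layers assigned to that interval. Since progress is monotone, every task applies its layers in the correct order. ∎

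## C PROOF OF THE FINITE-PRECISION BOUND

**Presampling.** We use the following form of Lemma 1 of Coretti et al. (2018). Let $\rho$ be a uniformly random table, and let $m$ be an $N$-bit function of it. Given $m$, one can replace $\rho$ by a mixture of tables, each fixed on at most $k$ entries and independently uniform elsewhere. The acceptance probability of any algorithm that receives $m$ and makes $q<k$ queries then changes by $O((N+n)q/k+2^{-n})$.

We apply this for each fixed $\theta$, with $k=\lceil2^{n/2}\rceil$. Every experiment below makes $2^{o(n)}$ queries, so the error is $2^{-\Omega(n)}$. For a uniform input, each $y_\ell$ is uniform given $\theta$ and $\rho$, because the layers and the matrices are invertible. The entries $\rho_\ell(y_\ell)$ therefore avoid the fixed ones except with probability $2^{-\Omega(n)}$. We describe the argument for understanding. Generation is symmetric.

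**Order of Queries.** Say that a run has *pattern* $(t_1\le\dots\le t_L)$ if it first queries $\rho_\ell(y_\ell)$ during step $t_\ell$, for every $\ell$.

In the presampled model, condition on everything except an unfixed value $v=\rho_{\ell-1}(y_{\ell-1})$. The queries made before this entry is read do not depend on $v$, while $y_\ell=W_\ell(v+z_{\ell-2})$ is uniform. They include $\rho_\ell(y_\ell)$ with probability at most $Q2^{-n}$. Similarly, the probability of a correct output without reading an unfixed $\rho_L(y_L)$ is at most $2^{-n}$. So, in the original model, the probability that a run is correct but has no pattern is $2^{-\Omega(n)}=o(\varepsilon)$.

**Stable Runs.** Put $J=\lceil n/\varepsilon\rceil$ and $\eta=1/(2J)=2^{-o(n)}$. Call a run with pattern $\Pi$ *stable* if, for each $\ell\ge2$, it retains that pattern for at least an $\eta$ fraction of the possible replacements of the single value $\rho_{\ell-1}(y_{\ell-1})$. In a replacement, $m$ and $x$ stay fixed, and both the run and the target network use the altered table.

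Fix $\Pi$ and $\ell$. Perform the original run and $J$ further runs with independent uniform replacements. In the presampled model these $J+1$ trials are exchangeable, unless the entry is fixed. Thus the probability that only the original trial has pattern $\Pi$ is at most $1/(J+1)+2^{-\Omega(n)}=o(\varepsilon)$, in either model.

If the original run has pattern $\Pi$ but fails stability at $\ell$, this event has conditional probability at least $1/2$. Such failures therefore have probability $o(\varepsilon)$. The number of patterns is bounded, since $L,D,r$ are fixed. Hence some pair of patterns, one per task, occurs stably with probability $\Omega(\varepsilon)$. Let $\mathcal G$ be the set of $(\theta,\rho)$ for which each task has a stable input with its chosen pattern. Then $\Pr(\mathcal G)=2^{-o(n)}$.

**Recovering a Layer.** Fix $(\theta,\rho)\in\mathcal G$ and $\ell\ge2$. Give a decoder $\rho$ and the parameters read in steps $t_{\ell-1},\dots,t_\ell$. Also give it $w+4n$ bits of advice: a stable input, the state just before step $t_{\ell-1}$, and the vectors $y_{\ell-1}$ and $z_{\ell-2}$.

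That state is unaffected by replacing $\rho_{\ell-1}(y_{\ell-1})$, which has not yet been read. So the decoder can simulate these steps for every replacement $v$. For each $z=v+z_{\ell-2}$ it obtains a list of at most $Q$ queried points. For at least an $\eta$ fraction of $z$, the list contains $W_\ell z$.

Few matrices agree with the lists on an $\eta$ fraction of points. Put $s=\lceil\log_2(2/\eta)\rceil=o(n)$. Sample $n-s$ uniform vectors, guess the image of each from its list, and extend uniformly to a linear map when possible. For a given agreeing matrix, each new vector is a point of agreement outside the span of the earlier ones with probability at least $\eta-2^{-s}\ge\eta/2$. The procedure therefore outputs that matrix with probability at least

$$\big(\eta/(2Q)\big)^n\,2^{-ns}=2^{-o(n^2)}.$$

There are thus $2^{o(n^2)}$ agreeing matrices. Allowing for all possible advice still leaves $2^{o(n^2)}$ candidates for $W_\ell$.

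**Proof of Theorem 5.** Condition on $\mathcal G$, and take all entropies $\mathsf H$ conditionally on $\rho$. Let $i(t)$ be the number of layers with $t_\ell\le t$. In any window, every layer crossed except the first has both $t_{\ell-1}$ and $t_\ell$ inside the window. By the preceding step, the parameters $m_R$ read in the window and the set $I$ of layers crossed satisfy

$$\mathsf H(W_I\mid m_R)\le(1+o(1))n^2.$$

Take this as the meaning of "$R$ holds $I$".

There are at least $2^{n^2-2}$ invertible binary matrices, and conditioning on $\mathcal G$ costs at most $\log_2(1/\Pr(\mathcal G))=o(n)$ bits. Hence $\mathsf H(W_I)\ge p|I|-o(n^2)$ for every $I$.

Now replace the dimension of a span by entropy, and the dimension of an intersection by mutual information $\mathsf I$. The dimension formula for sums becomes the definition of mutual information. Rule (H1) is immediate. Rules (H2) and (H3), with $\Delta=(1+o(1))n^2$, follow from subadditivity and

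$$\mathsf H(A)\ge\mathsf H(W_I)-\mathsf H(W_I\mid A),\qquad \mathsf I(A;A')\ge\mathsf H(W_I)-\mathsf H(W_I\mid A)-\mathsf H(W_I\mid A').$$

A set of parameter bits has entropy at most its size. These are the only properties used in the proofs of Theorems 2 and 3, so both proofs apply. ∎
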